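# Counting the Nonzero Updates of Elastic-Net Federated Learning via Ridge Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

## Abstract

FedElasticNet (Kim et al., 2022) adds two penalties to each client's local problem: an $\ell_1$ penalty with weight $\lambda_1$, meant to sparsify the update, and an $\ell_2$ penalty with weight $\lambda_2$, meant to control client drift. We ask how many nonzero entries its main variant actually transmits. For convex losses with curvature bounds $\beta_1,\dots,\beta_d$ along the coordinates and full participation, the worst-case long-run number per client and round lies between $1/2$ and $7/2$ times the ridge degrees of freedom $\sum_i\beta_i/(\beta_i+\lambda_2)$. It is thus governed by the $\ell_2$ weight, whatever the $\ell_1$ weight and the data heterogeneity. The $\ell_1$ weight can even decay geometrically without loss of sparsity. For $\mu$-strongly convex losses with condition number $\kappa$, this gives accuracy $\varepsilon$ in $O(\sqrt\kappa\log(\kappa/\varepsilon))$ rounds with $O(\sum_i\min\{\beta_i/\mu,\sqrt\kappa\}\log(\kappa/\varepsilon))$ entries per client, deterministically and without knowledge of the $\beta_i$. We also extend the upper bound to partial participation.

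## 1 Introduction

In federated learning (FL), clients with different data train one model by repeatedly uploading updates to a server. Uploads are expensive, and many methods drop most of their entries. Some fix the number of entries in advance. Others send only the entries that pass a threshold, so that the communication cost is an outcome of the dynamics.

FedElasticNet (Kim et al., 2022) is of the second kind. It places the elastic net penalty (Zou & Hastie, 2005) on the local update. Its combination with FedDyn (Acar et al., 2021) performed best in the authors' experiments, which measure cost by the cumulative number of nonzero entries. Their theory concerns the optimization error and does not bound this number.

Such a bound is not immediate. The server model keeps moving when no client sends anything. Moreover, the losses couple the coordinates, so an entry withheld in one coordinate can trigger transmissions in many others.

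**Contributions.** We prove the following for FedElasticNet combined with FedDyn.

1. With full participation, we determine the worst-case long-run number of nonzero entries within a factor of 7, for all $\lambda_1,\lambda_2>0$ and all diagonal curvature bounds (Theorems 3.1 and 3.2).
2. With a decaying $\ell_1$ weight, the same order of sparsity is compatible with convergence to the exact optimum at an accelerated linear rate (Theorem 3.3).
3. When $P$ of the $m$ clients are sampled and $\lambda_2$ is large enough, the upper bound holds, up to a constant, with $\lambda_2$ replaced by $\lambda_2P/m$ (Theorem 3.5).

To our knowledge, no coordinate-wise threshold method was previously proved to have both an accelerated rate and a number of entries per round bounded by an effective dimension. Table 1 lists the closest analyses.

| | LAG | GD-SEC | Event-based ADMM | Kim et al. | **This paper** |
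|---|---|---|---|---|---|
| Threshold acts on | vectors | entries | vectors | entries | entries |
| Accelerated rate | no | no | yes | no | **yes** |
| Communication saving | proved | empirical | empirical | empirical | **proved** |

*Table 1: Guarantees for threshold-based methods.*

## 2 Related Work

LAG (Chen et al., 2018) lets a client skip its upload when its gradient has changed little, an instance of send-on-delta sampling (Miskowicz, 2006). It uses $O(\kappa\log(1/\varepsilon))$ rounds. Its proved saving comes from clients whose entire loss has a small smoothness constant, and its authors list savings in broader settings as future work. Our bounds give savings even when all clients have the same smoothness constant.

GD-SEC (Chen et al., 2022) thresholds gradient differences entry by entry and retains the rate of gradient descent. Its experiments show that coordinates with small smoothness constants are sent less often. We prove a quantitative form of this phenomenon for FedElasticNet.

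Event-based ADMM (Er et al., 2024) converges at an accelerated rate to a neighborhood determined by the threshold, and its savings are measured experimentally. Decaying thresholds appear earlier in censored ADMM (Liu et al., 2019). FedDyn with full participation is itself a form of ADMM. Our energy function is the usual ADMM residual, whose monotonicity without thresholds is classical (He & Yuan, 2015). The tuning $\lambda_2=\sqrt{\mu\beta}$ is also standard (Giselsson & Boyd, 2017).

Fixed-budget compressors can exploit structure as well. Top-$K$ error feedback improves on gradient descent when features are rare (Richtárik et al., 2023), and known smoothness matrices improve random sparsification (Safaryan et al., 2021). Given the $\beta_i$, accelerated coordinate descent needs only $O(\sum_i\sqrt{\beta_i/\mu}\,\log(1/\varepsilon))$ randomly sampled coordinates (Allen-Zhu et al., 2016; Hanzely & Richtárik, 2019). This can be smaller than our total, and we do not claim optimality among all protocols. The algorithm studied here never uses the $\beta_i$.

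## 3 Communication Cost of FedElasticNet

There are $m$ clients with convex differentiable losses $L_k:\mathbb R^d\to\mathbb R$, and the objective is $\mathcal R=\frac1m\sum_kL_k$. Throughout, $L_k$ is $B_k$-smooth for a positive diagonal matrix $B_k=\mathrm{diag}(\beta_{k,1},\dots,\beta_{k,d})$, meaning that
$$L_k(y)\le L_k(x)+\langle\nabla L_k(x),y-x\rangle+\tfrac12(y-x)^\top B_k(y-x)\qquad\forall x,y.$$
Ordinary $\beta$-smoothness is the case $B_k=\beta I$. The losses need not be separable or similar to each other. Define
$$\beta_i=\frac1m\sum_k\beta_{k,i},\qquad \mathrm{df}(\lambda)=\sum_{i=1}^d\frac{\beta_i}{\beta_i+\lambda},\qquad G^2=\frac1m\sum_k\|\nabla L_k(\theta^0)\|^2 .$$
The quantity $\mathrm{df}(\lambda)$ is the number of degrees of freedom of ridge regression with penalty $\lambda$ and Gram matrix $\mathrm{diag}(\beta_i)$ (Hastie et al., 2009).

> **Algorithm 1: FedElasticNet for FedDyn, with $\ell_1$ weights $\tau_t=\lambda_1\rho^{t-1}$**
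>
> Input: $\theta^0$, $\lambda_1,\lambda_2>0$, $\rho\in(0,1]$. Set $h^0=0$ and $g_k^0=0$. In round $t=1,\dots,T$:
>
> 1. The server draws a uniformly random set $\mathcal P_t$ of $P$ clients, independently of the past, and sends them $\theta^{t-1}$.
> 2. Each $k\in\mathcal P_t$ computes
> $$\theta_k^t=\arg\min_\theta\ L_k(\theta)-\langle g_k^{t-1},\theta\rangle+\tfrac{\lambda_2}2\|\theta-\theta^{t-1}\|^2+\tau_t\|\theta-\theta^{t-1}\|_1,$$
> uploads $\Delta_k^t=\theta_k^t-\theta^{t-1}$, and sets $g_k^t=g_k^{t-1}-\lambda_2\Delta_k^t-\tau_t\,\mathrm{sign}(\Delta_k^t)$. The other clients keep $g_k^t=g_k^{t-1}$.
> 3. The server sets
> $$h^t=h^{t-1}-\tfrac1m\sum_{k\in\mathcal P_t}\big(\lambda_2\Delta_k^t+\tau_t\,\mathrm{sign}(\Delta_k^t)\big),\qquad\gamma^t=\tfrac1P\sum_{k\in\mathcal P_t}\theta_k^t,\qquad\theta^t=\gamma^t-\tfrac1{\lambda_2}h^t.$$

For $\rho=1$ this is Algorithm 3 of Kim et al. The server computes the sign from the message, so $\mathrm{sign}(0)=0$. Kim et al. denote $g_k^t$ by $\nabla L_k(\theta_k^t)$. The two can differ on coordinates that are not sent (Lemma A.1), so we distinguish them and do not use their convergence theorem.

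The cost per client is
$$N_T=\frac1m\sum_{t=1}^T\sum_{k\in\mathcal P_t}\|\Delta_k^t\|_0 .$$

### 3.1 Full Participation

**Theorem 3.1.** *Let $P=m$ and $\rho=1$. For all $\lambda_1,\lambda_2>0$ and $T\ge1$,*
$$N_T\le\frac72\,T\,\mathrm{df}(\lambda_2)+\sqrt{T\,\mathrm{df}(\lambda_2)\big(G^2/\lambda_1^2+d\big)}+d .$$

**Theorem 3.2.** *Let $P=m$ and $\rho=1$. For all positive $\lambda_1,\lambda_2,\beta_1,\dots,\beta_d$, there are a strongly convex, $\mathrm{diag}(\beta_i)$-smooth loss, shared by all clients, and an initial point such that*
$$N_T\ge\tfrac12\,T\,\mathrm{df}(\lambda_2)\qquad\text{for every }T.$$
*The iterates are eventually periodic and do not converge.*

Taking the supremum over losses and initial points with given $\beta_i$, we obtain
$$\tfrac12\,\mathrm{df}(\lambda_2)\ \le\ \sup\ \limsup_{T\to\infty}\frac{N_T}T\ \le\ \tfrac72\,\mathrm{df}(\lambda_2).$$
In Theorem 3.1, the $\ell_1$ weight and the initial client gradients affect only the $O(\sqrt T)$ term. Under the condition $\lambda_2>27\beta$ of Kim et al., at most one entry in eight is nonzero in the long run, however small $\lambda_1>0$ is.

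One coordinate gives the intuition. An entry is sent when its partial derivative has moved by $\lambda_1$. Near the optimum, stale gradients of size $\lambda_1$ move the model by about $\lambda_1/\lambda_2$ per round. The next transmission therefore comes after about $\lambda_2/\beta_i$ rounds, and $\lambda_1$ cancels. The proof replaces this picture by an energy balance that remains valid for coupled coordinates and different clients.

### 3.2 Decaying $\ell_1$ Weight

By Theorem 3.2, a constant weight can prevent convergence. A geometrically decaying weight restores convergence and preserves sparsity.

**Theorem 3.3.** *Let $P=m$, and let each $L_k$ also be $\mu$-strongly convex and $\beta$-smooth. Put $\delta=\frac12\min\{\mu/\lambda_2,\lambda_2/\beta\}$ and suppose $(1+\delta/2)^{-1/2}\le\rho\le1$. Then for all $T\ge1$,*
$$N_T\le8\,T\,\mathrm{df}(\lambda_2)+2d+\frac{G^2}{\lambda_1^2},$$
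$$\|\nabla\mathcal R(\gamma^T)\|^2\le\Big(1+\frac{\beta^2}{\lambda_2^2}\Big)\Big(G^2+\frac{30\,d\lambda_1^2}\delta\Big)\rho^{2(T-1)}.$$

**Corollary 3.4.** *In this setting, let $\kappa=\beta/\mu$, $G>0$ and $0<\varepsilon\le1/2$. Choose $\lambda_2=\sqrt{\mu\beta}$, $\lambda_1=G/\sqrt d$ and $\rho^{-2}=1+1/(4\sqrt\kappa)$. Then $\|\nabla\mathcal R(\gamma^T)\|\le\varepsilon G$ holds with*
$$T=O\Big(\sqrt\kappa\,\log\frac\kappa\varepsilon\Big),\qquad N_T=O\Big(\sum_{i=1}^d\min\Big\{\frac{\beta_i}\mu,\sqrt\kappa\Big\}\log\frac\kappa\varepsilon\Big).$$

For $\varepsilon\le1/\kappa$, the number of rounds has the same order as for uncompressed accelerated gradient descent. The number of entries is never of larger order and can be smaller by a factor of $\sqrt\kappa$. Since the parameters involve only $\mu$, $\beta$, $G$ and $d$, one run satisfies the bound for all valid choices of the $B_k$ simultaneously.

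### 3.3 Partial Participation

**Theorem 3.5.** *Let $\rho=1$ and $\nu=P/m$. Suppose that $B_k=\mathrm{diag}(\beta_i)$ for all $k$ and that $\lambda_2\ge27\max_i\beta_i$. Then*
$$\mathbb E N_T\le15\,\nu T\,\mathrm{df}(\nu\lambda_2)+13\,\frac G{\lambda_1}\sqrt{\nu T\,\mathrm{df}(\nu\lambda_2)}+d .$$

A client uploads $\nu T$ times in expectation, so the long-run cost per upload is at most $15\,\mathrm{df}(\nu\lambda_2)$. The smaller ridge level reflects that the model moves for about $1/\nu$ rounds between two uploads of one client. We do not know whether this leading term is tight for small $\nu$.

## 4 Examples

**Sparse features.** Consider logistic regression with ridge term $\frac\mu2\|\theta\|^2$ and feature vectors satisfying $\|a\|_1\le s$. Since $aa^\top\preceq\|a\|_1\mathrm{diag}(|a(i)|)$, we may take $\beta_{k,i}=\mu+\frac14\mathbb E[\|a\|_1|a(i)|]$, with the expectation over the data of client $k$. Thus $\sum_i\beta_i\le d\mu+s^2/4$, and Corollary 3.4 gives
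$$N_T=O\big((d+s^2/\mu)\log(\kappa/\varepsilon)\big).$$
For $d\ge s^2/\mu$, the entire run uploads as many entries as $O(\log(\kappa/\varepsilon))$ dense messages, however the data are split.

**Eigenvalues cannot replace the diagonal bounds.** Let $\phi$ be the scalar loss of Appendix A.3 with curvature bound $b$, and let $L_k(\theta)=d\,\phi(\frac1d\sum_i\theta(i))$. Wherever the Hessian exists, it has rank one and eigenvalue at most $b$. Yet copying the scalar orbit into every coordinate satisfies the first-order conditions. Hence $N_T\ge\frac12Td\,b/(b+\lambda_2)$.

**The dynamic regularizer is needed.** In FedElasticNet for FedProx, $g_k$ and $h$ are absent. Take two equally weighted clients with losses $\frac12\sum_i\beta_i\theta(i)^2\pm2\lambda_1\sum_i\theta(i)$, and start at $\theta^0=0$. Their updates are $\mp\lambda_1/(\beta_i+\lambda_2)$ and cancel. Every message is then dense forever, for every $\lambda_2$.

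## 5 Conclusion

In FedElasticNet for FedDyn, the $\ell_1$ penalty creates the zeros, while the $\ell_2$ penalty determines their worst-case long-run frequency through the ridge degrees of freedom. The $\ell_1$ weight can therefore be driven to zero, which gives accelerated convergence with sparse messages. Our results count uplink entries rather than bits. They assume convex losses and exact local solutions, and do not cover the neural networks or the additional cutoff used in the experiments of Kim et al.

## A Proof

### A.1 Definitions

Dividing the losses, $g_k^t$, $h^t$ and both penalty weights by $\lambda_2$ leaves the iterates unchanged. All statements respect this scaling, so **we take $\lambda_2=1$**. By induction, $h^t=\frac1m\sum_kg_k^t$.

For a family $\xi=(\xi_k)_{k\le m}$ of vectors, write $\bar\xi=\frac1m\sum_k\xi_k$ and $\tilde\xi_k=\xi_k-\bar\xi$. Inner products and squared norms of families are averaged over $k$. Thus $\langle\xi,\xi'\rangle=\langle\bar\xi,\bar\xi'\rangle+\langle\tilde\xi,\tilde\xi'\rangle$.

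Write $\|v\|_M^2=v^\top Mv$. A convex $B$-smooth function satisfies
$$L(y)\ge L(x)+\langle\nabla L(x),y-x\rangle+\tfrac12\|\nabla L(y)-\nabla L(x)\|_{B^{-1}}^2,\tag{1}$$
$$\langle\nabla L(y)-\nabla L(x),y-x\rangle\ge\|\nabla L(y)-\nabla L(x)\|_{B^{-1}}^2.\tag{2}$$
These follow from Nesterov (2018, Theorem 2.1.5) by a linear change of variables.

If $a_i\ge0$, $\nu>0$ and $n=\sum_i\min\{1,a_i\}$, then the Cauchy–Schwarz inequality gives
$$\frac{n^2}{\mathrm{df}(\nu)}\le\sum_i\min\{1,a_i\}^2\Big(1+\frac\nu{\beta_i}\Big)\le n+\nu\sum_i\frac{a_i^2}{\beta_i}.\tag{3}$$
For nonnegative numbers, we also use
$$x^2\le ax+b\quad\Longrightarrow\quad x\le a+\sqrt b.\tag{4}$$

Let $\mathrm{clip}_\tau$ be the projection onto $[-\tau,\tau]^d$, and set
$$x_k^t=\theta_k^t,\qquad p_k^t=\nabla L_k(x_k^t),\qquad c_k^t=\mathrm{clip}_{\tau_t}(p_k^t-g_k^{t-1}).$$
The first lemma shows that the local problem implements a send-on-delta rule.

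**Lemma A.1.** *For $k\in\mathcal P_t$, we have $\Delta_k^t=g_k^{t-1}-p_k^t+c_k^t$. Entry $i$ is nonzero exactly when $|p_k^t(i)-g_k^{t-1}(i)|>\tau_t$. In that case $g_k^t(i)=p_k^t(i)$, and otherwise $g_k^t(i)=g_k^{t-1}(i)$. In particular, $\|p_k^t-g_k^t\|_\infty\le\tau_t$.*

*Proof.* The unique local solution is characterized by
$$p_k^t-g_k^{t-1}+\Delta_k^t+\tau_ts=0,\qquad s\in\partial\|\cdot\|_1(\Delta_k^t).\tag{5}$$
If $\Delta_k^t(i)\ne0$, then $p_k^t(i)-g_k^{t-1}(i)=-\Delta_k^t(i)-\tau_t\,\mathrm{sign}\,\Delta_k^t(i)$. This has modulus above $\tau_t$ and equals the increment of $g_k(i)$. If $\Delta_k^t(i)=0$, the difference is $-\tau_ts(i)\in[-\tau_t,\tau_t]$ and the increment is zero. In both cases $c_k^t(i)=-\tau_ts(i)$. ∎

### A.2 Proof of Theorem 3.1

Let $P=m$. The next three lemmas hold for every $\rho\in(0,1]$. Write $\mathrm{df}=\mathrm{df}(1)$ and $\eta=1-\rho$. The energy combines the average gradient with the client drift:
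$$E_t=\tfrac12\|\bar p^t\|^2+\tfrac12\|\tilde\Delta^t\|^2 .$$
For $t\ge2$, define
$$u^t=p^t-p^{t-1},\qquad D_t=\langle x^t-x^{t-1},u^t\rangle,$$
$$a_{t,i}=\frac1{m\tau_{t-1}}\sum_k|u_k^t(i)|,\qquad n_t=\sum_i\min\{1,a_{t,i}\}.$$
We first show that $n_t$ pays for the transmissions.

**Lemma A.2.** $N_T\le d+\eta dT+\sum_{t=2}^Tn_t$.

*Proof.* Fix $k$ and $i$, and let $s<t$ be consecutive rounds in which this entry is sent. By Lemma A.1, $|p_k^t(i)-p_k^s(i)|>\tau_t$. Since $\tau_{j-1}\le\tau_s$ for $j>s$,
$$\sum_{j=s+1}^t\min\Big\{1,\frac{|u_k^j(i)|}{\tau_{j-1}}\Big\}\ge\frac{\tau_t}{\tau_s}=\rho^{t-s}\ge1-\eta(t-s).$$
The entry is therefore sent at most $1+\eta T+\sum_{j=2}^T\min\{1,|u_k^j(i)|/\tau_{j-1}\}$ times. Average over $k$, using the concavity of $\min\{1,\cdot\}$, and sum over $i$. ∎

The next lemma is the main step. The energy injected by thresholding is at most linear in $n_t$, while the dissipation $D_t$ grows quadratically.

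**Lemma A.3.** *For $t\ge2$,*
$$E_t-E_{t-1}+D_t\le\tau_{t-1}^2\big(\tfrac52n_t+\eta d\big),\tag{6}$$
$$D_t\ge\tau_{t-1}^2\big(n_t^2/\mathrm{df}-n_t\big).\tag{7}$$

*Proof.* Let $w^t=\Delta^t+u^t$ and $e=p^{t-1}-g^{t-1}$. By Lemma A.1, $w_k^t=\mathrm{clip}_{\tau_t}(e_k+u_k^t)-e_k$ and $\|e_k\|_\infty\le\tau_{t-1}$. Clipping is 1-Lipschitz, so
$$|w_k^t(i)|\le\min\{2\tau_{t-1},\ |u_k^t(i)|+\eta\tau_{t-1}\}.\tag{8}$$
Since $\theta^{t-1}=\bar x^{t-1}-\bar g^{t-1}$, Lemma A.1 also gives
$$\bar x^t-\bar x^{t-1}=-\bar p^t+\bar c^t,\qquad\tilde x^t=\tilde\Delta^t,\qquad\tilde u^t=-\tilde\Delta^t+\tilde w^t.\tag{9}$$
With $\zeta=\tilde\Delta^t-\tilde\Delta^{t-1}$, it follows that
$$D_t=\langle-\bar p^t+\bar c^t,\bar u^t\rangle+\langle\zeta,-\tilde\Delta^t+\tilde w^t\rangle.$$
Applying $2\langle a,a-b\rangle=\|a\|^2-\|b\|^2+\|a-b\|^2$ to $\bar p$ and to $\tilde\Delta$ yields the identity
$$E_t-E_{t-1}+D_t=\Big(\langle\bar c^t,\bar u^t\rangle-\tfrac12\|\bar u^t\|^2\Big)+\Big(\langle\zeta,\tilde w^t\rangle-\tfrac12\|\zeta\|^2\Big).$$
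We have $|\bar c^t(i)|\le\tau_{t-1}$ and $|\bar u^t(i)|\le\tau_{t-1}a_{t,i}$. Hence coordinate $i$ of the first bracket is at most $\tau_{t-1}^2\min\{a_{t,i},\frac12\}$. By (8), the second bracket is at most
$$\tfrac12\|\tilde w^t\|^2\le\tfrac12\|w^t\|^2\le\frac{\tau_{t-1}}m\sum_{k,i}|w_k^t(i)|\le\tau_{t-1}^2\sum_i\big(\min\{a_{t,i},2\}+\eta\big).$$
Now (6) follows from $\min\{a,\frac12\}+\min\{a,2\}\le\frac52\min\{a,1\}$.

For (7), use (2) and then Cauchy–Schwarz over $k$:
$$D_t\ge\sum_i\frac1m\sum_k\frac{u_k^t(i)^2}{\beta_{k,i}}\ge\tau_{t-1}^2\sum_i\frac{a_{t,i}^2}{\beta_i}.$$
Then apply (3) with $\nu=1$. ∎

It remains to bound the initial energy.

**Lemma A.4.** $2E_1\le G^2+d\lambda_1^2$.

*Proof.* Each $\Delta_k^1=\mathrm{clip}_{\lambda_1}(p_k^1)-p_k^1$ is the same 1-Lipschitz function of $p_k^1$. Since $\|\tilde\xi\|^2=\frac1{2m^2}\sum_{k,l}\|\xi_k-\xi_l\|^2$, we get $\|\tilde\Delta^1\|\le\|\tilde p^1\|$. Thus $2E_1\le\|p^1\|^2$.

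Monotonicity of the gradients gives $\langle p^1,\Delta^1\rangle\ge-G\|\Delta^1\|$. Therefore
$$d\lambda_1^2\ge\|c^1\|^2=\|p^1+\Delta^1\|^2\ge\|p^1\|^2-2G\|\Delta^1\|+\|\Delta^1\|^2\ge\|p^1\|^2-G^2.\qquad∎$$

To prove the theorem, take $\rho=1$ and $S=\sum_{t=2}^Tn_t$. Combining (6) with (7) and summing over $t$ gives
$$\frac{S^2}{T\,\mathrm{df}}\le\sum_{t=2}^T\frac{n_t^2}{\mathrm{df}}\le\frac72S+\frac{E_1}{\lambda_1^2}.$$
By (4) and Lemma A.4, $S\le\frac72T\,\mathrm{df}+\sqrt{T\,\mathrm{df}\,(G^2/\lambda_1^2+d)}$. Lemma A.2 completes the proof. ∎

### A.3 Proof of Theorem 3.2

First let $d=1$ with curvature bound $b$, and put $\ell=\lfloor2/b\rfloor+1$. For a small $r>0$, define
$$\omega=\frac{\lambda_1+r}2,\qquad X=\frac{\ell\omega-r}2,\qquad Y=X+3\ell\omega-r.$$
Let $\phi'$ be the continuous piecewise linear function whose only breakpoint is $X$ and whose graph passes through $(-X,-\omega)$, $(X,\omega)$ and $(Y,3\omega)$. As $r\to0$, its slopes tend to $2/\ell<b$ and $2/(3\ell)$. For small $r$, the loss $\phi$ is thus strongly convex and $b$-smooth.

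All clients behave identically. We describe the state after a round by $(\gamma,g)$, so that the next broadcast is $\gamma-g$. To determine the orbit, it suffices to verify (5) in each round.

*First round.* Start at $\theta^0=Y+3\omega-\lambda_1$. The local model $Y$, with $\Delta=\lambda_1-3\omega<0$, satisfies (5). The state becomes $(Y,3\omega)$.

*From $(Y,3\omega)$.* In the $j$th following round, for $1\le j<\ell$, the broadcast is $Y-3j\omega\in[X,Y]$. At this point $|\phi'-3\omega|$ tends to $\lambda_1j/\ell<\lambda_1$ as $r\to0$, so $\Delta=0$ satisfies (5). In the $\ell$th round the broadcast is $X-r$. Then $\Delta=r$ satisfies (5), because $\omega-3\omega+r+\lambda_1=0$. The state becomes $(X,\omega)$.

*From $(X,\omega)$.* For $1\le j<\ell$ the broadcast is $X-j\omega\in[-X,X]$. Here $|\phi'-\omega|$ again tends to $\lambda_1j/\ell$, so nothing is sent. In the $\ell$th round the broadcast is $-X-r$, and $\Delta=r$ satisfies (5) because $-2\omega+r+\lambda_1=0$. The state becomes $(-X,-\omega)$.

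The function $\phi'$ is odd on $[-X,X]$, which contains all local models of the last phase. The next $\ell$ rounds therefore mirror that phase and return to $(X,\omega)$.

Transmissions occur in rounds $1,1+\ell,1+2\ell,\dots$. Their number up to round $T$ is
$$\Big\lceil\frac T\ell\Big\rceil\ge\frac{Tb}{b+2}\ge\frac T2\cdot\frac b{b+1}.$$
For general $d$, take $L_k(\theta)=\sum_i\phi_i(\theta(i))$, where $\phi_i$ is built with $b=\beta_i$. The algorithm then decouples across coordinates. ∎

### A.4 Proof of Theorem 3.3 and Corollary 3.4

We have $\delta\le\frac12$ and $\eta\le\delta/4$. Since $\beta_i\ge\mu$, also
$$\mathrm{df}\ge\frac{d\mu}{1+\mu}\ge\frac d2\min\{1,\mu\}\ge\delta d .$$
Averaging strong monotonicity with (2) for $B=\beta I$ gives $D_t\ge\delta(\|x^t-x^{t-1}\|^2+\|u^t\|^2)$. By (9), (8) and $\|a-b\|^2\ge\frac12\|a\|^2-\|b\|^2$,
$$D_t\ge\delta\big(\|\bar p^t-\bar c^t\|^2+\|\tilde\Delta^t-\tilde w^t\|^2\big)\ge\delta\big(E_t-5d\tau_{t-1}^2\big).\tag{10}$$
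Put $\mathcal E_t=E_t/\tau_t^2$. The condition on $\rho$ implies $\mathcal E_t\le(1+\delta/2)E_t/\tau_{t-1}^2$.

*Communication.* In (6), bound half of $D_t$ by (7) and half by (10). After division by $\tau_{t-1}^2$, we obtain
$$\mathcal E_t-\mathcal E_{t-1}+\frac{n_t^2}{2\,\mathrm{df}}\le3n_t+\frac{11}4\delta d\le3n_t+\frac{11}4\mathrm{df}.$$
Since $n_t^2/(2\,\mathrm{df})\ge7n_t-\frac{49}2\mathrm{df}$, this gives
$$n_t\le7\,\mathrm{df}+\tfrac14(\mathcal E_{t-1}-\mathcal E_t).$$
Sum over $t$ and apply Lemmas A.2 and A.4, with $\eta d\le\mathrm{df}/4$. The bound on $N_T$ follows.

*Convergence.* Now bound all of $D_t$ in (6) by (10), and use $n_t\le d$. This gives $(1+\delta)E_t\le E_{t-1}+6d\tau_{t-1}^2$. Since $(1+\delta)/(1+\delta/2)\ge1+2\delta/5$,
$$(1+2\delta/5)\,\mathcal E_t\le\mathcal E_{t-1}+6d.$$
By induction, $\mathcal E_t\le\max\{\mathcal E_1,15d/\delta\}$. With Lemma A.4, this yields
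$$2E_T\le(G^2+30d\lambda_1^2/\delta)\,\rho^{2(T-1)}.$$
Finally, $x_k^T-\gamma^T=\tilde\Delta_k^T$, so
$$\|\nabla\mathcal R(\gamma^T)\|\le\|\bar p^T\|+\beta\|\tilde\Delta^T\|\le\sqrt{2(1+\beta^2)E_T}.$$
This proves the theorem.

With the parameters of the corollary, $\delta=1/(2\sqrt\kappa)$, and the error bound becomes $(1+\kappa)(1+60\sqrt\kappa)G^2\rho^{2(T-1)}$. This gives the stated $T$. Both $d$ and $\sqrt\kappa\,\mathrm{df}(\sqrt{\mu\beta})$ are at most $\sum_i\min\{\beta_i/\mu,\sqrt\kappa\}$, which gives the stated $N_T$. ∎

### A.5 Proof of Theorem 3.5

Write $B=\mathrm{diag}(\beta_i)\preceq I/27$. For every client, sampled or not, let $x_k^t,\Delta_k^t,p_k^t,c_k^t$ be the values it would compute in round $t$. These depend only on $\mathcal P_1,\dots,\mathcal P_{t-1}$. With $\gamma^0=\theta^0$, the formula for $\Delta_k^t$ in Lemma A.1 gives
$$\bar x^t=\gamma^{t-1}-\bar p^t+\bar c^t.\tag{11}$$

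In the spirit of perturbed iterate analysis (Mania et al., 2017), we introduce a path with the same thresholding errors but without the sampling step:
$$y^0=\theta^0,\qquad y^t=y^{t-1}-\nabla\mathcal R(y^t)+\bar c^t .$$
This is a proximal step, so $y^t$ is well defined and depends only on $\mathcal P_1,\dots,\mathcal P_{t-1}$. Define its gradients and their moving averages by
$$q_k^t=\nabla L_k(y^t),\qquad z^1=q^0,\qquad v^t=q^t-z^t,\qquad z^{t+1}=z^t+\nu v^t.$$
For a sequence of families, we use the norm $[\xi]=\big(\sum_{t=1}^T\mathbb E\|\xi^t\|_{B^{-1}}^2\big)^{1/2}$.

The first lemma bounds the gradient variation along this path. It uses averaged tangent planes, as in estimate sequences (Nesterov, 2018).

**Lemma A.5.** $[v]^2\le2G^2/\nu^2+4T\lambda_1^2\,\mathrm{df}(\nu)/\nu$.

*Proof.* Let $A_j$ be the tangent plane of $\mathcal R$ at $y^j$. Set $M_1=A_0$ and $M_{t+1}=(1-\nu)M_t+\nu A_t$, so that $\nabla M_t=\bar z^t$. Put $\Phi_t=(\mathcal R-M_t)(y^t)$ and $\Phi_0=0$.

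The function $M_t$ and the family $z^t$ are convex combinations of the $A_j$ and the $q^j$ with the same weights. Hence (1) and Jensen's inequality give $\Phi_t\ge\frac12\|v^t\|_{B^{-1}}^2$.

The convex function $\mathcal R-M_t$ has value $(1-\nu)\Phi_{t-1}$ at $y^{t-1}$ and gradient $\bar v^t$ at $y^t$. Therefore
$$\begin{aligned}\Phi_t-(1-\nu)\Phi_{t-1}&\le\langle\bar v^t,y^t-y^{t-1}\rangle=\langle\bar v^t,\bar c^t-\bar v^t-\bar z^t\rangle\\&=\langle\bar v^t,\bar c^t\rangle-\Big(1-\frac\nu2\Big)\|\bar v^t\|^2+\frac{\|\bar z^t\|^2-\|\bar z^{t+1}\|^2}{2\nu}.\end{aligned}$$
For every real $a$,
$$\lambda_1|a|-\frac{a^2}2\le\frac{\nu a^2}{4\beta_i}+\frac{\lambda_1^2\beta_i}{2\beta_i+\nu}.$$
Apply this with $a=\bar v^t(i)$ and sum over $i$ and $t$. Since $\|\bar z^1\|\le G$, we obtain
$$\frac\nu2\sum_t\|v^t\|_{B^{-1}}^2\le\nu\sum_t\Phi_t\le\frac{G^2}{2\nu}+\frac\nu4\sum_t\|v^t\|_{B^{-1}}^2+T\lambda_1^2\,\mathrm{df}(\nu).$$
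Rearranging and taking expectations proves the lemma. ∎

Next we transfer this bound to the clients. Let $\alpha_k^1=q_k^0$. Set $\alpha_k^{t+1}=p_k^t$ if $k\in\mathcal P_t$, and $\alpha_k^{t+1}=\alpha_k^t$ otherwise. In this subsection, $u^t=p^t-\alpha^t$ denotes the gradient change since the last participation.

**Lemma A.6.** $[u]\le13G/\nu+14\lambda_1\sqrt{T\,\mathrm{df}(\nu)/\nu}$.

*Proof.* Put $r^t=p^t-q^t$ and $e^t=\alpha^t-z^t$, so that $u=r+v-e$ and $e^1=0$.

*Step 1: bounding $e$.* Given the past, $e_k^{t+1}$ equals $r_k^t+(1-\nu)v_k^t$ with probability $\nu$, and $e_k^t-\nu v_k^t$ otherwise. Summing second moments gives
$$[e]^2\le\nu\big([r]+(1-\nu)[v]\big)^2+(1-\nu)\big([e]+\nu[v]\big)^2.$$
Expanding and dividing by $\nu$, we get $[e]^2\le2[v][e]+([r]+[v])^2$. By (4), $[e]\le[r]+3[v]$. Hence
$$[u]\le2[r]+4[v].\tag{12}$$

*Step 2: bounding $r$.* By (11), $\gamma^{t-1}-y^{t-1}=\bar x^t-y^t+\bar r^t$. Thus
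$$\|\bar x^t-y^t\|^2\le\|\gamma^{t-1}-y^{t-1}\|^2-2\langle\bar r^t,\bar x^t-y^t\rangle .$$
By (2), Young's inequality and $B\preceq I/27$,
$$2\langle\bar r^t,\bar x^t-y^t\rangle=2\langle r^t,x^t-y^t\rangle-2\langle r^t,\tilde\Delta^t\rangle\ge\tfrac{53}{27}\|r^t\|_{B^{-1}}^2-\|\tilde\Delta^t\|^2 .$$
By Jensen's inequality, the conditional expectation of $\|\gamma^t-y^t\|^2$ given the past is at most $\|x^t-y^t\|^2=\|\bar x^t-y^t\|^2+\|\tilde\Delta^t\|^2$. Combining these three bounds and telescoping from $\gamma^0=y^0$ gives
$$[r]^2\le\tfrac{54}{53}\sum_{t=1}^T\mathbb E\|\Delta^t\|^2.\tag{13}$$

*Step 3: bounding $\Delta$.* We have $|\Delta_k^t(i)|=(|p_k^t(i)-g_k^{t-1}(i)|-\lambda_1)_+$. If client $k$ has participated before round $t$, then $\|\alpha_k^t-g_k^{t-1}\|_\infty\le\lambda_1$, so $|\Delta_k^t(i)|\le|u_k^t(i)|$. The opposite event has probability $(1-\nu)^{t-1}$, and on it $|\Delta_k^t(i)|\le|u_k^t(i)|+|q_k^0(i)|$. Minkowski's inequality gives
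$$\Big(\sum_t\mathbb E\|\Delta^t\|^2\Big)^{1/2}\le\frac{[u]}{\sqrt{27}}+\frac G{\sqrt\nu}.$$

By (13), $[r]\le\frac15[u]+1.01\,G/\nu$. Substituting in (12) yields $[u]\le\frac53(4[v]+2.02\,G/\nu)$. Lemma A.5 now gives the claim. ∎

We can now count the transmissions. Fix $k$ and $i$. Between consecutive transmissions of this entry, the values $u_k^t(i)$ at the client's participations add up to a number of modulus above $\lambda_1$. The entry is thus sent at most
$$1+\sum_{t\le T:\ k\in\mathcal P_t}\min\{1,|u_k^t(i)|/\lambda_1\}$$
times. By (3) and (4),
$$\sum_i\min\Big\{1,\frac{|u_k^t(i)|}{\lambda_1}\Big\}\le\mathrm{df}(\nu)+\frac{\sqrt{\nu\,\mathrm{df}(\nu)}}{\lambda_1}\|u_k^t\|_{B^{-1}} .$$
Since $u^t$ is independent of $\mathcal P_t$, taking expectations and applying Cauchy–Schwarz gives
$$\mathbb EN_T\le d+\nu T\,\mathrm{df}(\nu)+\frac{\nu\sqrt{\nu T\,\mathrm{df}(\nu)}}{\lambda_1}\,[u].$$
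Lemma A.6 completes the proof of Theorem 3.5. ∎
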